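# Simplifying the Analysis of Compressed Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

*Compressed Counting (CC)* recovers the $\alpha$th frequency moment of a data stream from skewed stable random projections. Li [7] improved CC by taking a power mean of the projections, with the power $\lambda$ tuned to minimize a variance factor $g(\lambda;\alpha)$. His main theoretical result is that, for $0<\alpha<1$, this factor is convex in $\lambda$ and its minimizer is negative.

We give a short proof. The function $g$ is a positive mixture of exponentials of convex functions, so its convexity can be read from **one identity**. The same identity gives strict convexity and log-convexity. The only special-function input is the classical integral for $(\log\Gamma)''$.

## 1 Introduction

Network traffic is usually too large to store, so its summary statistics must be computed from small sketches. CC [6] is one such sketch. This paper concerns the analysis of the *optimal power* estimator [7] for it.

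### 1.1 Frequency Moments and Entropies of Data Streams

A stream of updates $(i_t,I_t)$ modifies a vector of length $D$ by adding $I_t$ to coordinate $i_t$. Suppose the vector $A_t$ is nonnegative and nonzero at the time of the query. Its $\alpha$th frequency moment is

$$F_{(\alpha)}=\sum_{i=1}^D A_t[i]^\alpha .$$

Write $\Delta=1-\alpha$. The Rényi entropy $\Delta^{-1}\log\big(F_{(\alpha)}/F_{(1)}^\alpha\big)$ tends to the Shannon entropy as $\Delta\to0$. Dividing by $\Delta$ magnifies errors, so this application needs very accurate estimates of $F_{(\alpha)}$.

### 1.2 The Previous Analysis

For $0<\alpha<1$, the power mean of order $\lambda$, computed from $k$ projections, has asymptotic variance $F_{(\alpha)}^2\,g(\lambda;\alpha)/k$, where

$$g(\lambda;\alpha)=\frac1{\lambda^2}\left(\frac{\Gamma(1-2\lambda)\,\Gamma^2(1-\alpha\lambda)}{\Gamma(1-2\alpha\lambda)\,\Gamma^2(1-\lambda)}-1\right),\qquad \lambda<\frac12. \tag{1}$$

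The value at $\lambda=0$ is defined by continuity. Lemma 3 of [7], also stated as Lemma 10 of the preprint [5], says that $g$ is convex in $\lambda$ and is minimized at some $\lambda^*<0$.

Li's argument is the only earlier one we know. It expands the Gamma ratio as an infinite product, differentiates $g$ twice, and reduces the sign of $g''$ through two auxiliary functions to several inequalities. These involve up to four logarithmic derivatives of the product. One inequality needs a further differentiation in $\alpha$, and the sign of $\lambda^*$ needs another auxiliary function.

### 1.3 Our Contributions

Let $L(\lambda)$ be the logarithm of the Gamma ratio in (1). We show that

$$L''(\lambda)=\int_0^\infty e^{\lambda t}w(t)\,dt,\qquad w(t)=\frac{t}{e^{t/2}+1}-\frac{t}{e^{t/(2\alpha)}+1}. \tag{2}$$

Since $\alpha<1$, we have $w>0$, so $L$ is convex. We then factor $g$ as $\frac{L}{\lambda^2}\cdot\frac{e^L-1}{L}$ and write each factor as an integral:

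$$g(\lambda;\alpha)=\int_0^1\!\!\int_0^1\!\!\int_0^\infty (1-u)\,w(t)\,\exp\big(ut\lambda+vL(\lambda)\big)\,dt\,du\,dv. \tag{3}$$

The integrand is convex in $\lambda$, and therefore so is $g$. The minimizer is negative because $g'(0)=\frac16\int_0^\infty t\,w(t)\,dt>0$. We never compute $g''$, and Li's chain of inequalities is replaced by the positivity of $w$.

The ingredients have the following precedents.

- An integral for $L''$ appears in [7, Appendix B], with integrand $t(e^{\lambda t}-\alpha^2e^{\alpha\lambda t})/(e^{t/2}+1)$. This integrand changes sign when $\lambda<0$. Rescaling $t$ in its second term gives (2).
- Such rescaling is a known technique for Gamma ratios; see Karp and Prilepkina [4, Lemma 1]. For $\alpha=0$ the ratio is a central binomial coefficient, whose logarithmic derivatives were studied in [3].
- That integrals of log-convex functions are log-convex is classical [2].

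What we add is the factorization (3), which carries positivity from $L''$ to the convexity of $g$.

Section 2 recalls CC. Section 3 states the main result (Lemma 3) together with the bias and variance of the estimator. Section 4 treats $\alpha=0.5$. The complete proof of Lemma 3 is in Appendix B and uses none of the other lemmas.

## 2 Review of Compressed Counting

Throughout, $0<\alpha<1$, which is the range of Li's result.

### 2.1 Skewed Stable Random Projections

The maximally-skewed stable law $S(\alpha,\beta=1,F)$ is the law of a positive random variable $Z$ with Laplace transform [10, Proposition 1.2.12]

$$\mathrm E\,e^{-sZ}=\exp(-cs^\alpha),\qquad c=\frac{F}{\cos(\pi\alpha/2)},\qquad s\ge0. \tag{4}$$

CC maintains the $k$ sums $x_j=\sum_i r_{ij}A_t[i]$, where the $r_{ij}$ are independent with law $S(\alpha,1,1)$. By (4), the $x_j$ are independent with law $S(\alpha,1,F_{(\alpha)})$. It remains to estimate their scale parameter.

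### 2.2 Moments of the Projections

The next formula is classical, and the derivation is that of Shanbhag and Sreehari [11]. It explains where (1) comes from.

**Lemma 1** *If $Z$ satisfies (4), then for every $\lambda<1$,*

$$\mathrm E\,Z^{\alpha\lambda}=c^\lambda m(\lambda),\qquad m(\lambda)=\frac{\Gamma(1-\lambda)}{\Gamma(1-\alpha\lambda)}.$$

**Proof:** Let $\xi$ be a standard exponential variable independent of $Z$. By (4), $\Pr\big(c(\xi/Z)^\alpha>y\big)=e^{-y}$, so $c(\xi/Z)^\alpha$ is also standard exponential. Its moment of order $-\lambda$ is therefore $c^{-\lambda}\,\Gamma(1-\alpha\lambda)\,\mathrm E\,Z^{\alpha\lambda}=\Gamma(1-\lambda)$. □

In the notation of [7], $m(\lambda)=G(\alpha\lambda)$.

## 3 The Optimal Power Estimator

For $\lambda<1/2$ with $\lambda\ne0$, Li's estimator and its bias-corrected form are

$$\hat F_\lambda=\left(\frac{\cos^\lambda(\pi\alpha/2)}{k\,m(\lambda)}\sum_{j=1}^k x_j^{\alpha\lambda}\right)^{1/\lambda},\qquad \hat F_{\lambda,c}=\hat F_\lambda\left(1-\frac{(1-\lambda)\,g(\lambda;\alpha)}{2k}\right).$$

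The following expansions are due to [7]. For completeness we prove them, including the remainder bounds.

**Lemma 2** *Fix $0<\alpha<1$ and $\lambda<0$. As $k\to\infty$,*

$$\mathrm E\big(\hat F_{\lambda,c}\big)=F_{(\alpha)}+O\left(\frac1{k^2}\right),\qquad \mathrm{Var}\big(\hat F_{\lambda,c}\big)=\frac{F_{(\alpha)}^2}{k}\,g(\lambda;\alpha)+O\left(\frac1{k^2}\right).$$

**Proof:** See Appendix A. □

The *optimal power* estimator uses the $\lambda$ that minimizes $g$. The main result shows that this choice is well defined and that Lemma 2 applies to it.

**Lemma 3 (main result)** *For every $0<\alpha<1$, the function $g(\lambda;\alpha)$ in (1) is strictly convex and log-convex on $-\infty<\lambda<1/2$. It attains its minimum at exactly one point $\lambda^*$, and $\lambda^*<0$.*

**Proof:** See Appendix B. □

Since $\lambda^*<0$, Lemma 1 shows that the summands $x_j^{\alpha\lambda^*}$ have finite moments of every positive order. By (5) in Appendix A, any given positive moment of the estimator itself is finite for all sufficiently large $k$.

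The gain near $\alpha=1$ can be checked without computing $\lambda^*$, by testing the power $\lambda=-1/\Delta$ of Li [8] and Li and Zhang [9]. The recursion for $\Gamma$ gives $m(-1/\Delta)=1/\Delta$ and $m(-2/\Delta)=(2/\Delta)(2/\Delta-1)$. Hence

$$g(\lambda^*;\alpha)\le g(-1/\Delta;\alpha)=\Delta^2(3-2\Delta).$$

The *geometric mean* estimator of [6] has variance factor $\pi^2(1-\alpha^2)/6$. At $\alpha=0.99$ this is more than $109$ times the bound above, which confirms the 100-fold improvement over that estimator reported in [7].

## 4 Optimal Estimator at $\alpha=0.5$

As in [7], convexity identifies the optimal power at $\alpha=1/2$. Since $g=(e^L-1)/\lambda^2$, a point $\lambda\neq0$ is stationary exactly when $\lambda L'e^L=2(e^L-1)$. With $\psi=\Gamma'/\Gamma$, we have

$$e^{L(-2)}=3,\qquad L'(-2)=-2\big(\psi(5)-\psi(3)\big)+\psi(3)-\psi(2)=-\frac23.$$

Both sides of the stationarity equation equal $4$. By Lemma 3,

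$$\lambda^*=-2,\qquad g(\lambda^*;0.5)=\frac12,\qquad \hat F_{\lambda^*}=\Big(\frac1k\sum_{j=1}^k x_j^{-1}\Big)^{-1/2}.$$

The law $S(0.5,1,F)$ has density $F(2\pi)^{-1/2}z^{-3/2}e^{-F^2/(2z)}$, whose score is $1/F-F/z$. Thus $\hat F_{\lambda^*}$ is the maximum likelihood estimator. Since $F^2/Z$ is $\chi_1^2$, the Fisher information is $2/F^2$. The leading variance term $F^2/(2k)$ in Lemma 2 is therefore the Cramér–Rao bound.

## 5 Conclusions

Both the convexity of the variance factor and the sign of the optimal power follow from the positivity of the kernel $w$. After (2) is established, the proof makes no further use of the Gamma function. It therefore applies to other scale families whenever the second derivative of $\log\big(\mathrm E X^{2\lambda}/(\mathrm E X^\lambda)^2\big)$ has a representation like (2) with a positive kernel. As in [7], we make no convexity claim for $\alpha>1$.

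## A Proof of Lemma 2

Write $g=g(\lambda;\alpha)$. Put $Y_j=x_j^{\alpha\lambda}/\mathrm E\,x_j^{\alpha\lambda}$ and $\bar Y=k^{-1}\sum_jY_j$, so that $\hat F_\lambda=F_{(\alpha)}\bar Y^{1/\lambda}$. By Lemma 1, $Y_1$ has mean $1$, variance $\lambda^2g$, and finite moments of every positive order. Also $\mathrm E\,Y_1^{-\delta}<\infty$ for $\delta=1/(2|\lambda|)$.

For $r>0$ and $k\ge r/\delta$, the AM–GM inequality and Jensen's inequality give a bound independent of $k$:

$$\mathrm E\,\bar Y^{-r}\le\big(\mathrm E\,Y_1^{-r/k}\big)^k\le\big(\mathrm E\,Y_1^{-\delta}\big)^{r/\delta}. \tag{5}$$

Fix $q<0$. By Taylor's theorem, for all $y>0$,

$$\Big|y^q-\sum_{i=0}^3\binom qi(y-1)^i\Big|\le\binom q4(y-1)^4\max\{1,y^{q-4}\}.$$

By independence, $\mathrm E(\bar Y-1)^3=O(k^{-2})$ and $\mathrm E(\bar Y-1)^8=O(k^{-4})$. By Cauchy–Schwarz and (5), the right side above has expectation $O(k^{-2})$ at $y=\bar Y$. Therefore

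$$\mathrm E\,\bar Y^q=1+\frac{q(q-1)\lambda^2g}{2k}+O(k^{-2}).$$

Taking $q=1/\lambda$ and $q=2/\lambda$ gives

$$\mathrm E\,\bar Y^{1/\lambda}=1+\frac{(1-\lambda)g}{2k}+O(k^{-2}),\qquad \mathrm{Var}\big(\bar Y^{1/\lambda}\big)=\frac gk+O(k^{-2}).$$

The correction factor in $\hat F_{\lambda,c}$ cancels the $1/k$ term of the mean and changes the variance by $O(k^{-2})$. □

## B Proof of Lemma 3

Fix $0<\alpha<1$ and write $g(\lambda)=(e^{L(\lambda)}-1)/\lambda^2$, where

$$L(\lambda)=\log\frac{\Gamma(1-2\lambda)}{\Gamma^2(1-\lambda)}-\log\frac{\Gamma(1-2\alpha\lambda)}{\Gamma^2(1-\alpha\lambda)}.$$

The function $L$ is smooth on $(-\infty,1/2)$, and $L(0)=L'(0)=0$.

**The kernel.** We use the classical formula [1, 6.4.1]

$$(\log\Gamma)''(z)=\int_0^\infty\frac{s\,e^{-zs}}{1-e^{-s}}\,ds,\qquad z>0.$$

For $a>0$ and $a\lambda<1$, the substitution $t=as$ gives

$$\frac{d^2}{d\lambda^2}\log\Gamma(1-a\lambda)=\int_0^\infty\frac{t\,e^{\lambda t}}{e^{t/a}-1}\,dt.$$

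Apply this with $a=2,1$ and with $a=2\alpha,\alpha$. Combining each pair by $\frac1{y-1}-\frac2{y^2-1}=\frac1{y+1}$ yields (2):

$$L''(\lambda)=\int_0^\infty e^{\lambda t}w(t)\,dt,\qquad w(t)=\frac{t}{e^{t/2}+1}-\frac{t}{e^{t/(2\alpha)}+1}>0.$$

Hence $L$ is strictly convex, and $L(\lambda)>0$ for $\lambda\ne0$.

**Convexity.** For $\lambda\neq0$, Taylor's formula with integral remainder gives

$$g(\lambda)=\frac{L(\lambda)}{\lambda^2}\cdot\frac{e^{L(\lambda)}-1}{L(\lambda)}=\int_0^1(1-u)L''(u\lambda)\,du\cdot\int_0^1e^{vL(\lambda)}\,dv.$$

The last expression is continuous, so it also equals $g$ at $\lambda=0$. Inserting (2) yields (3):

$$g(\lambda)=\int_0^1\!\!\int_0^1\!\!\int_0^\infty (1-u)\,w(t)\,\exp\big(ut\lambda+vL(\lambda)\big)\,dt\,du\,dv.$$

For $v>0$ the exponent is strictly convex in $\lambda$, and so is its exponential. The weight $(1-u)w(t)$ is positive, so $g$ is strictly convex. Hölder's inequality, applied to the same integral, shows that $g$ is log-convex.

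**The minimizer.** Near $0$ we have $e^L-1=L+O(\lambda^4)$, so

$$g'(0)=\frac{L'''(0)}6=\frac16\int_0^\infty t\,w(t)\,dt>0.$$

Thus $g<g(0)$ just to the left of $0$, while $g\ge g(0)$ on $[0,1/2)$ by convexity.

For $\lambda\le-1$, convexity of $L$ and $L(0)=0$ give $L(\lambda)\ge|\lambda|\,L(-1)$. Since $L(-1)>0$, it follows that $g(\lambda)\to\infty$ as $\lambda\to-\infty$. So $g$ attains its minimum at some $\lambda^*<0$, and this point is unique by strict convexity. □
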